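# One Sign Step Is Optimal: Accuracy Floors for Distributionally Robust Learning with $\ell_p$ Transport Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wasserstein-robust training perturbs each sample by maximizing its loss minus $\gamma$ times a transport cost. Existing analyses assume an oracle that solves this problem to any desired accuracy, on the grounds that a large $\gamma$ makes it strongly concave. This paper determines how accurate the oracle can be when the cost is a squared $\ell_p$ norm with $p>2$ and the loss is $L$-smooth in that norm. However large $\gamma$ is, there is a positive error that cannot be improved with fewer than exponentially many queries in the input dimension. Specifically: i) for $p=\infty$, one fast gradient sign step attains this error exactly; ii) for finite $p$, the normalized error is asymptotic to an explicit multiple of $(L/\gamma)^{p/(p-2)}$, and $\ln\ln(\gamma/L)/\ln(p-1)+O(1)$ ascent steps are necessary and sufficient to approach it; and iii) the same constants limit the excess robust risk of every learner. No other convex cost that certifies $\ell_p$ robustness removes the obstruction.

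## I. Introduction

A model is made robust by training it on perturbed inputs, so its guarantees depend on the attack that produces them. The cheapest common attack is the fast gradient sign method (FGSM), which uses one gradient [3]. Iterated attacks cost more and usually find larger losses [4], although single-step training can be competitive [5]. This raises the question of how much additional gradients can be guaranteed to achieve.

Distributionally robust optimization offers one answer. Sinha et al. [2] observed that a smooth loss minus a large, strongly convex transport cost is strongly concave. Sadeghi, Wang, Ma, and Giannakis [1] build two training methods on this observation. One calls an $\epsilon$-accurate maximization oracle and has a bias proportional to $\epsilon$. The other takes a single ascent step. Remark 3 of [1] offers $\|z-z'\|_p^2$, for any $p\ge1$, as a suitable cost, and the experiments use $\ell_\infty$ attacks. For $p>2$, however, this cost is not strongly convex. That fact leaves open whether another analysis or algorithm could recover the guarantees.

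Known limitations do not settle the matter. The NP-hardness result in [2] concerns nonsmooth networks. Ostrovskii et al. [6] find, in terms of Euclidean diameter, when an inner maximization can be replaced by its Taylor approximation, and their lower bounds concern that replacement. Bai et al. [7] establish the first-order accuracy of a Wasserstein version of FGSM. Oracle lower bounds for convex problems in $\ell_p$ are polynomial [9], [10]. Hardness of quadratic maximization over $\ell_p$ balls [11] involves no dominant penalty. Finally, the classical hidden-bump argument [8] gives an error of order $Lr^2$ on a ball of radius $r$, but does not identify an optimal attack.

This paper gives matching upper and lower bounds for this regime, which to our knowledge are new. Its main contributions are:

- The exact minimax error for $p=\infty$. One query attains it, and improving it by any fixed amount takes exponentially many;
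- The leading constant of the corresponding error for $2<p<\infty$, and the order of the best error for every number of ascent steps; and,
- Lower bounds for learning itself, in both excess risk and stationarity.

Section II formulates the problem. Sections III and IV treat $p=\infty$ and finite $p$, respectively. Section V turns to learning, and Section VI concludes. Proofs are in the Appendix.

*Notation.* Throughout, $2<p\le\infty$, $1/p+1/q=1$, and $p/(p-2)$ means $1$ when $p=\infty$. On the input space $\mathbb R^d$ we use averages:
$$\langle u,x\rangle=\frac1d\sum_iu_ix_i,\qquad \|x\|_p=\Big(\frac1d\sum_i|x_i|^p\Big)^{1/p}.$$
This is a rescaling of the usual $\ell_p$ space, and $\|x\|_q\le\|x\|_2\le\|x\|_p$. Input gradients refer to this inner product. We write $\|\cdot\|=\|\cdot\|_p$ and $\|\cdot\|_*=\|\cdot\|_q$. The mean of $x$ is $\bar x$, and its mean over a coordinate set $S$ is $\bar x_S$. Model parameters carry the usual Euclidean norm $|\cdot|$. The symbols $\lesssim,\gtrsim,\asymp$ hide positive constants that depend only on $p$.

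## II. Problem Statement

With cost $\frac12\|z-z'\|^2$, empirical distribution $\widehat P$, and no regularizer, the surrogate of [1] is
$$\min_{\theta\in\Theta,\ \gamma\ge\gamma_0}\ \gamma\rho+F_\gamma(\theta),\qquad F_\gamma(\theta):=\mathbb E_{z\sim\widehat P}\sup_x\Big[\ell(\theta;z+x)-\frac\gamma2\|x\|^2\Big].\tag{1}$$
For fixed $\theta$ and $z$, put $h(x)=\ell(\theta;z+x)$. The attack must maximize
$$\psi_h(x):=h(x)-\frac\gamma2\|x\|^2,\qquad x\in\mathbb R^d.\tag{2}$$

**Assumption 1.** The function $h$ is differentiable, $\|\nabla h(0)\|_*\le G$, and $\|\nabla h(x)-\nabla h(y)\|_*\le L\|x-y\|$ for all $x,y$. Moreover, $\eta:=L/\gamma\in(0,1)$.

Let $\mathcal H$ denote this class. Rescaling $x$ and $h$ reduces it to $G=\gamma=1$ and $L=\eta$, with errors measured in units of $G^2/\gamma$.

An *attack* is a randomized algorithm that queries $(h,\nabla h)$ at arbitrary points and outputs a point $\hat x$. It knows $G,L,\gamma$ and has unlimited computing power. Its queries are made in rounds, each of which may depend on all earlier answers. Define
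$$\mathcal E(d,k,Q):=\inf\ \sup_{h\in\mathcal H}\ \mathbb E\big[\sup\psi_h-\psi_h(\hat x)\big],$$
where the infimum is over attacks with at most $k$ rounds and $Q$ queries in total.

**Definition 1.** The *$k$-round floor* and the *floor* are
$$\epsilon_p(k):=\lim_{\beta\downarrow0}\ \liminf_{d\to\infty}\ \mathcal E(d,k,e^{\beta d}),\qquad \epsilon_p:=\epsilon_p(\infty).$$

Thus, guaranteeing any fixed error below $\epsilon_p$ requires $e^{\Omega(d)}$ queries.

*Remark 1.* For $1<p\le2$, problem (2) is strongly concave once $(p-1)\gamma>L$, and there is no floor. For $p>2$, with the usual unnormalized norms, $\ell_p$ smoothness implies Euclidean smoothness with the same constant. The floors below therefore do not come from a weaker assumption on the loss.

Our lower bounds add a term that vanishes near every point an attack is likely to query. For $K>0$, $\tau\in(0,1]$, and $\|w\|_*\le2$, set
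$$H(u)=\int_0^u\min\{s_+,K\}\,ds,\qquad N(x)=\sqrt{1+\|x\|_2^2},$$
$$b_w(x)=H\big(\langle w,x\rangle-\tau N(x)\big).\tag{3}$$
Note that $H(u)=u^2/2$ on $[0,K]$. Two kinds of random vectors $w$ will be used, with $A$ and $m$ independent of $d$.

- *Planted set.* Split the coordinates into groups of size $m$. Let $S$ contain one independent, uniform coordinate from each group, and put $w=A(\mathbf 1-m\mathbf 1_S)$. Then $\langle w,x\rangle=A(\bar x-\bar x_S)$.
- *Random signs.* The entries of $w$ are independent, symmetric, and bounded by $A$ in absolute value.

**Lemma 1.** *The following statements hold.*

*a) The function $b_w$ is nonnegative and vanishes near every $x$ with $\langle w,x\rangle<\tau N(x)$, including $x=0$. Also, $\|\nabla b_w\|_*\le3K$, and for all $x,y$ there is $\lambda\in[0,1]$ such that*
$$\big\|\nabla b_w(x)-\nabla b_w(y)-\lambda\langle w,x-y\rangle w\big\|_*\le(5+K)\tau\|x-y\|.\tag{4}$$

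*b) For either kind of $w$, there is $\beta>0$ independent of $d$ such that $\Pr[\langle w,x\rangle\ge\tau N(x)]\le e^{-2\beta d}$ for every fixed $x$.*

*c) Fix $h_0$ and $\mu\ge0$, and let $h_w=h_0+\mu b_w$. With probability tending to one as $d\to\infty$, an attack with at most $e^{\beta d}$ queries runs identically on $h_0$ and $h_w$, and its output satisfies $\psi_{h_w}(\hat x)\le\sup\psi_{h_0}$.*

Proof: See Appendix A.

Because the added term vanishes on neighborhoods, the query lower bounds also hold for attacks that use higher derivatives.

## III. Optimality of a Single Sign Step

Let $p=\infty$ and $g=\nabla h(0)$. Smoothness places $h(x)$ within $\frac L2\|x\|^2$ of its linearization. FGSM maximizes the resulting lower estimate of $\psi_h$, while the optimum is bounded by the upper estimate. The next theorem shows that no part of this gap can be closed efficiently. Its proof is in Appendix B.

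**Theorem 1.** *For every $\gamma>L$,*
$$\epsilon_\infty=\epsilon_\infty(1)=\frac{G^2L}{\gamma^2-L^2}.\tag{5}$$
*This error is guaranteed in every dimension by the single-query attack*
$$\hat x=\frac{\|g\|_*}{\gamma+L}\,\operatorname{sign}(g).\tag{6}$$
*If the penalty in (2) is replaced by the constraint $\|x\|_\infty\le r$, where $r\le G/L$, then the floor is exactly $Lr^2$ and is attained by $r\operatorname{sign}(g)$.*

The hard loss is, up to the threshold and cap in (3),
$$G\bar x-\frac L2\bar x^2+\frac L4(\bar x-\bar x_S)_+^2,$$
where $S$ is a sparse hidden set. At every point an attack finds, $\bar x_S\approx\bar x$, so the loss appears to curve downward as fast as Assumption 1 permits. Reversing the signs on $S$ barely changes the linear term, but reveals a direction that curves upward equally fast. Both behaviors fit within the same constant $L$, because the form $aa'+as'+sa'-ss'$ is bounded by $2$ on $[-1,1]^4$. Hiding an asymmetric optimum in this way follows the symmetry-gap method of submodular optimization [12].

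*Remark 2 (Wasserstein balls).* Consider the original ambiguity set of [1], with transport budget $\rho=r^2/2$ and $r\le G/L$. Let $g_z$ be the input gradient at $z$, and $\bar G^2=\mathbb E\|g_z\|_*^2$. The worst-case increase in expected loss lies in $[r\bar G-L\rho,\ r\bar G+L\rho]$. Cauchy–Schwarz gives the upper end, and the shifts $(r\|g_z\|_*/\bar G)\operatorname{sign}(g_z)$ of [7] give the lower end. Subexponentially many queries cannot guarantee a shorter interval. Indeed, take one sample and the indistinguishable losses $h_0,h_w$ of Appendix B. Since $h_0$ is concave, randomizing the perturbation does not help it, so their worst-case risks differ by almost $2L\rho$.

The limitation persists when the attack can read a program for the loss. Appendix C proves this with the coding idea of Dobzinski and Vondrák [13].

**Proposition 1.** *Fix positive rationals $G,L,r$ with $r\le G/L$, and $\delta\in(0,1)$. Suppose $h$ satisfies the bounds of Assumption 1 and is given by a polynomial-time program that evaluates $(h,\nabla h)$ at rational points of $[-r,r]^d$. Unless $\mathsf{NP}=\mathsf{RP}$, no randomized polynomial-time algorithm maximizes every such $h$ over this cube with expected error at most $(1-\delta)Lr^2$.*

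These are worst-case statements. They are compatible with iterated attacks doing better on particular networks.

## IV. Proximal Gradient Ascent for Finite $p$

For $2<p<\infty$, additional steps do help. We use the standard composite gradient method [21], with its proximal term measured in $\ell_p$.

> **Algorithm 1: Proximal gradient ascent**
>
> Set $x_0=0$. For $j=0,\dots,k-1$, query $\nabla h(x_j)$ and compute
> $$x_{j+1}=\arg\max_y\ \langle\nabla h(x_j),y\rangle-\frac L2\|y-x_j\|^2-\frac\gamma2\|y\|^2.$$
> Output $x_k$.

Each update is an explicit convex problem that needs no further queries. For $p=\infty$, (6) solves the first update.

### A. The accuracy floor

Define
$$\kappa_p:=\min_{t\ne0}\frac{|1-t|^p-1+pt}{|t|^p},\tag{7}$$
$$\omega(s):=\max_{r\ge0}\Big(\frac s2r^2-\frac{\kappa_p}pr^p\Big)=\frac{p-2}{2p}\,\kappa_p^{-2/(p-2)}s^{p/(p-2)}.\tag{8}$$
The ratio in (7) is positive, diverges at $0$, and tends to $1$ at $\pm\infty$. It is at least $1$ for $t<0$ and less than $1$ at $t=2$. Its minimum is therefore attained at some $t_p>0$, and $0<\kappa_p<1$. This is the classical uniform convexity constant of $L_p$; see [15].

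**Theorem 2.** *For $2<p<\infty$, as $\eta\to0$,*
$$\epsilon_p=(1+o(1))\,\omega(\eta)\,\frac{G^2}\gamma.\tag{9}$$
*For every fixed $\delta>0$ and all sufficiently small $\eta$, Algorithm 1 has error at most $(1+\delta)\epsilon_p$, in every dimension, after*
$$\frac{\ln\ln(1/\eta)}{\ln(p-1)}+O_{p,\delta}(1)\tag{10}$$
*queries.*

The proof is in Appendix D. Formula (8) describes the mechanism. A displacement of norm $r$ on a sparse set of coordinates can cost only $\kappa_pr^p/p$, while hidden curvature gains $\eta r^2/2$. For small $r$ the gain is larger, however small $\eta$ is.

### B. The number of ascent steps

The next result, proved in Appendix E, interpolates between a single step and the floor.

**Theorem 3.** *For $2<p<\infty$, there is $\eta_0(p)>0$ such that, uniformly over $\eta\le\eta_0(p)$ and $k\ge1$,*
$$\epsilon_p(k)\asymp\frac{G^2}\gamma\,\eta^{\frac p{p-2}\left(1-(p-1)^{-k}\right)}.\tag{11}$$
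*Algorithm 1 attains this order with one query per round.*

An error within a constant factor of $\epsilon_p$ thus requires $(p-1)^{-k}\ln(1/\eta)=O(1)$. Hence, (10) is optimal up to an additive constant, even if each round may contain subexponentially many queries.

*Remark 3.* For $p=4$, one finds $t_4=3$ and $\kappa_4=1/3$. In units of $G^2/\gamma$, the best errors after one, two, and three steps have orders $\eta^{4/3}$, $\eta^{16/9}$, and $\eta^{52/27}$. The floor is $(\frac34+o(1))\eta^2$.

### C. Other transport costs

Any cost $c(x)\le\frac12\|x\|^2$ yields an upper bound on (1), and so still certifies $\ell_p$ robustness. One might hope to choose such a cost with better curvature. The next result, proved in Appendix F, rules out a better exponent.

**Proposition 2.** *Let $2<p\le\infty$. In each dimension, replace $\frac12\|x\|^2$ in (2) by any convex function $c$ with $0\le c(x)\le\frac12\|x\|^2$. The resulting floor is at least*
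$$\frac1{16}\Big(\frac\eta{16}\Big)^{p/(p-2)}\frac{G^2}\gamma.$$

## V. Limits of Distributionally Robust Learning

A learner need not compute attacks, so the preceding bounds do not immediately apply to it. Fix $\gamma$, write $F=F_\gamma$, and let $\Theta$ be compact and convex. A *learner* knows $\widehat P$, queries $\ell$ and its full gradient at arbitrary points, and outputs $\hat\theta\in\Theta$.

**Assumption 2.** The loss is continuously differentiable, and $x\mapsto\ell(\theta;z+x)$ belongs to $\mathcal H$ for every $\theta\in\Theta$ and every sample $z$.

The function $F$ can be nonsmooth. When $\nabla_\theta\ell$ is $L$-Lipschitz in $\theta$, we measure stationarity by the gradient of its Moreau envelope:
$$\mathcal G(\theta):=2L(\theta-\theta^+),\qquad \theta^+:=\arg\min_{u\in\Theta}\ F(u)+L|u-\theta|^2.$$
For convex $F$, we have $|\mathcal G(\theta)|\le\operatorname{dist}(0,\partial F(\theta))$, where the subdifferential includes the normal cone of $\Theta$. The lower bound below therefore also covers the criterion of [1].

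**Theorem 4.** *Let Assumption 2 hold.*

*a) Run $T$ projected stochastic gradient steps on samples perturbed by (6) or Algorithm 1. Suppose the attack error is at most $\epsilon$ and the parameter gradients used are bounded. If $\ell$ is convex in $\theta$, the average iterate satisfies*
$$\mathbb EF(\hat\theta)-\min F\le\epsilon+O(T^{-1/2}).$$
*If instead $\nabla_\theta\ell$ is $L$-Lipschitz in $\theta$, a uniformly chosen iterate satisfies*
$$\mathbb E|\mathcal G(\hat\theta)|^2\le8L\epsilon+O(T^{-1/2}).$$

*b) Fix $\delta\in(0,1)$. If $p<\infty$, let $\eta$ be sufficiently small in terms of $p$ and $\delta$. There is $\beta>0$ such that, for all large $d$, every learner with at most $e^{\beta d}$ queries has*
$$\mathbb EF(\hat\theta)-\min F\ge(1-\delta)\epsilon_p\tag{12}$$
*on some instance, and*
$$\mathbb E|\mathcal G(\hat\theta)|^2\gtrsim L\,\eta^{p/(p-2)}\frac{G^2}\gamma\tag{13}$$
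*on some instance. Both instances have one sample and a loss affine in $\theta$. In (13), $\theta$ is scalar, and each partial gradient of $\ell$ is $L$-Lipschitz in each argument.*

Part a) is the standard analysis of [17], [18], included for comparison. Both parts are proved in Appendix G. Together they show that FGSM training attains the optimal limiting excess risk for $p=\infty$. For small $\eta$, the optimal squared stationarity error has order $L\epsilon_p$ for every $p>2$.

*Remark 4 (Joint and federated training).* Suppose $\gamma$ is optimized over $[\gamma_0,\gamma_1]$, with $\gamma_0>L$. Part a) still applies, because the perturbed loss is affine in $\gamma$. Maximizers of (2) have norm at most $G/(\gamma_0-L)$. Hence, if
$$\rho\ge\frac{G^2}{2(\gamma_0-L)^2}+2L(\gamma_1-\gamma_0),$$
then the minimizers and proximal points of (1) have $\gamma=\gamma_0$, and part b) applies at $\gamma_0$. Since the learner knows all the data, larger batches and additional communication cannot remove these errors.

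## VI. Conclusions

This paper determined how far oracle-based Wasserstein-robust training extends to squared $\ell_p$ costs with $p>2$. For $p=\infty$, one sign step has the best worst-case guarantee available with subexponentially many queries. For finite $p$, a doubly logarithmic number of steps approaches an explicit floor. The same floors limit learning. The cost with $p=1$, and the exact floor for finite $p$ at a fixed ratio $L/\gamma$, are not determined here.

## VII. Appendix

A loss on $d'\le d$ coordinates can be embedded isometrically in dimension $d$ by ignoring the other coordinates, whose use only increases the penalty. We may therefore assume that $m$ divides $d$ in the planted-set construction. In Appendices D–F and the lower bounds of Appendix G, we normalize $G=\gamma=1$ and $L=\eta$.

### A. Proof of Lemma 1

Put $u(x)=\langle w,x\rangle-\tau N(x)$. Then $\nabla b_w=H'(u)(w-\tau\nabla N)$. The map $\nabla N(x)=x/N(x)$ is bounded by $1$ and is $1$-Lipschitz in $\|\cdot\|_2$. The same bounds hold from $\|\cdot\|$ to $\|\cdot\|_*$. As $0\le H'\le K$, we get $\|\nabla b_w\|_*\le3K$. Nonnegativity and local vanishing follow from (3).

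Since $H'$ is nondecreasing and $1$-Lipschitz, there is $\lambda\in[0,1]$ with
$$\begin{aligned}\nabla b_w(x)-\nabla b_w(y)={}&\lambda\big[\langle w,x-y\rangle-\tau(N(x)-N(y))\big]\big(w-\tau\nabla N(x)\big)\\&-\tau H'(u(y))\big(\nabla N(x)-\nabla N(y)\big).\end{aligned}$$
The terms other than $\lambda\langle w,x-y\rangle w$ have total norm at most $(4\tau+\tau^2+K\tau)\|x-y\|$. This proves a).

For a planted set, $\bar x_S$ is an average of $d/m$ independent variables and has mean $\bar x$. The squared ranges of these variables sum to at most $2\sum_ix_i^2\le2dN(x)^2$. Hoeffding's inequality bounds the probability in b) by $\exp(-\tau^2d/(A^2m^2))$. For random signs, it gives $\exp(-\tau^2d/(2A^2))$.

For c), fix the attack's randomness and run it on $h_0$. Its queries and output are independent of $w$. Except with probability $(e^{\beta d}+1)e^{-2\beta d}$, the function $b_w$ vanishes near all of them. On that event the run on $h_w$ is identical, and $\psi_{h_w}(\hat x)=\psi_{h_0}(\hat x)$. ∎

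### B. Proof of Theorem 1

*Upper bound.* Assumption 1 gives $|h(x)-h(0)-\langle g,x\rangle|\le\frac L2\|x\|^2$. Hence, for $\hat x$ in (6),
$$\sup\psi_h\le h(0)+\frac{\|g\|_*^2}{2(\gamma-L)},\qquad \psi_h(\hat x)\ge h(0)+\frac{\|g\|_*^2}{2(\gamma+L)}.$$
The difference is at most (5). On the cube, the corresponding bounds are $h(0)+r\|g\|_*\pm Lr^2/2$.

*Lower bound.* Fix $L'\in(0,L)$ and $r>0$. Take $w=\mathbf 1-m\mathbf 1_S$, so that $\|w\|_1\le2$. With $K=2r$, set
$$h_0(x)=G\bar x-\frac{L'}2\bar x^2,\qquad h_w=h_0+\frac{L'}2b_w.$$
Both gradients at zero equal $G\mathbf 1$, and $h_0\in\mathcal H$.

To check the smoothness of $h_w$, let $v=(x-y)/\|x-y\|$ and $\|v'\|\le1$. Put $(a,s,a',s')=(\bar v,\bar v_S,\bar v',\bar v'_S)\in[-1,1]^4$. By (4), the quantity $\langle\nabla h_w(x)-\nabla h_w(y),v'\rangle/\|x-y\|$ is within $L'(5+K)\tau/2$ of
$$L'\Big[-aa'+\frac\lambda2(a-s)(a'-s')\Big].$$
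The bracket is affine in $\lambda\in[0,1]$. At $\lambda=0$, its absolute value is at most $1$. At $\lambda=1$, its absolute value is
$$\frac12\big|a(a'+s')+s(a'-s')\big|\le\frac{|a'+s'|+|a'-s'|}2\le1.$$
Thus $h_w\in\mathcal H$ for all sufficiently small $\tau$.

Consider $y=r(\mathbf 1-2\mathbf 1_S)$. It satisfies
$$\|y\|=r,\qquad\bar y=r(1-2/m),\qquad\langle w,y\rangle=2r(1-1/m)\le K.$$
The value $h_w(y)$ does not depend on $S$ or $d$. As $m\to\infty$ and $\tau\to0$,
$$h_w(y)\to Gr-\frac{L'}2r^2+L'r^2=Gr+\frac{L'}2r^2.\tag{14}$$

For the penalized problem, choose $r=G/(\gamma-L')$. Then $\psi_{h_w}(y)\to G^2/(2(\gamma-L'))$. Since $\|x\|\ge|\bar x|$, we also have $\sup\psi_{h_0}=G^2/(2(\gamma+L'))$. For each fixed admissible $(L',m,\tau)$, Lemma 1c) gives
$$\epsilon_\infty\ge\Gamma:=\psi_{h_w}(y)-\sup\psi_{h_0}.\tag{15}$$
Letting $m\to\infty$ and $\tau\to0$, and then $L'\uparrow L$, proves (5).

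On a cube with $r\le G/L$, the maximum of $h_0$ is $Gr-L'r^2/2$. Comparing with (14) gives the floor $Lr^2$ in the same way. ∎

### C. Proof of Proposition 1

We use two published results.

- For fixed prime $m$ and $\xi>0$, there is a polynomial-time encodable code $\mathcal C:\{0,1\}^s\to[m]^n$, with $n=\operatorname{poly}(s)$, for which all messages whose codewords agree with a given word on a fraction at least $1/m+\xi$ of positions can be listed in polynomial time [19].
- A randomized polynomial-time algorithm with one-sided error for satisfiability, restricted to formulas with at most one satisfying assignment, implies $\mathsf{NP}=\mathsf{RP}$ [20].

Let $d=nm$. A codeword $\mathcal C(a)$ selects one coordinate in each of $n$ groups, forming a set $S_a$. Given a formula with at most one satisfying assignment, let $h_0=G\bar x-\frac L2\bar x^2$. Define $h=h_0$ if the formula is unsatisfiable, and
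$$h=h_0+\frac L2H(\bar x-\bar x_{S_a}-\tau)$$
if $a$ satisfies it, with $K=2r$. The constant threshold eliminates the error term in (4), so Appendix B shows that $h$ is $L$-smooth. Fix a large prime $m$ and a small rational $\tau$ such that, in the satisfiable case, $\max h-\max h_0\ge(1-\delta/2)Lr^2$ on the cube.

To evaluate $h$ and $\nabla h$ at $x\in[-r,r]^d$, it suffices to list all $a$ with $\bar x-\bar x_{S_a}\ge\tau$ and test each in the formula. Let $\bar x_b$ be the mean of group $b$. Form a random word by choosing symbol $i$ in position $b$ with probability
$$\frac1m\Big(1+\frac{\bar x_b-x_{b,i}}{2r}\Big).$$
Use inverse distribution functions and one common uniform variable for all positions. At most $d$ words can result, and they can be enumerated. For each desired $a$, the expected agreement with $\mathcal C(a)$ is at least $1/m+\tau/(2rm)$, so some enumerated word has this agreement. List decoding all of them yields a polynomial-time evaluation program, constructed from the formula alone.

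Suppose the stated algorithm exists and the formula is satisfiable. By Markov's inequality, its output has $h(\hat x)>\max h_0$ with probability at least $\delta/2$. This never happens for an unsatisfiable formula. Repetition and [20] finish the proof. ∎

### D. Proof of Theorem 2

*Lower bound.* Let $r=(\eta/\kappa_p)^{1/(p-2)}$, the maximizer in (8) for $s=\eta$. Put $m=\lceil(t_p/r)^p\rceil$, $K=r$, and
$$w=\frac{\mathbf 1-m\mathbf 1_S}{1+m^{1/p}},\qquad h_0(x)=\bar x,\qquad h_w=h_0+\eta'b_w,$$
where $0<\eta'<\eta$. Since $\|m\mathbf 1_S\|_*=m^{1/p}$, we have $\|w\|_*\le1$. By (4), $h_w\in\mathcal H$ for small $\tau$. Also, $\sup\psi_{h_0}=1/2$.

Take $y=\mathbf 1-t_p\mathbf 1_S$. Concavity of $u^{2/p}$ gives $\frac12\|y\|^2\le\frac12+(\|y\|^p-1)/p$. Therefore,
$$\psi_{h_0}(y)\ge\frac12-\frac{|1-t_p|^p-1+pt_p}{pm}\ge\frac12-\frac{\kappa_p}pr^p.$$
Moreover, $\langle w,y\rangle=t_p(1-1/m)/(1+m^{1/p})$ is at most $r$, and equals $(1-o(1))r$ as $\eta\to0$. Taking $\eta'$ close enough to $\eta$ and $\tau$ small enough, Lemma 1c) yields
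$$\epsilon_p\ge\Gamma:=\psi_{h_w}(y)-\sup\psi_{h_0}\ge(1-o(1))\frac\eta2r^2-\frac{\kappa_p}pr^p=(1-o(1))\omega(\eta).\tag{16}$$

*A convexity inequality.* Let $J=\nabla(\frac12\|\cdot\|^2)$, so that $\|Jx\|_*=\|x\|$. Define
$$D(y,x)=\tfrac12\|y\|^2-\tfrac12\|x\|^2-\langle Jx,y-x\rangle.$$
We claim that, for $0<s<1$,
$$\frac s2\|y-x\|^2-D(y,x)\le\|x\|\,\|y\|\,\omega\Big(\frac s{1-s}\Big).\tag{17}$$
If either vector is zero, then $D=\frac12\|y-x\|^2$ and the claim holds. Otherwise, write $x=ae$ and $y=bf$, with $a,b>0$ and unit vectors $e,f$. Put $u=\|f-e\|$. By (7) and $\kappa_p\le1$,
$$|f_i|^p\ge|e_i|^p+p|e_i|^{p-2}e_i(f_i-e_i)+\kappa_p|f_i-e_i|^p.$$
Averaging gives $1-\langle Je,f\rangle\ge\kappa_pu^p/p$. It follows that
$$D(y,x)=\tfrac12(b-a)^2+ab\big(1-\langle Je,f\rangle\big)\ge\tfrac12(b-a)^2+ab\frac{\kappa_p}pu^p.$$
On the other hand, $\|y-x\|\le|b-a|+\sqrt{ab}\,u$, so Cauchy–Schwarz gives
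$$s\|y-x\|^2\le(b-a)^2+\frac s{1-s}\,ab\,u^2.$$
These two bounds prove (17). Choosing $s$ to be a small constant multiple of $\|y-x\|^{p-2}$ also gives
$$D(y,x)\gtrsim\|y-x\|^p\qquad\text{for }\|x\|,\|y\|\le2.\tag{18}$$

*Initial steps.* Assume $\eta\le1/6$ and put $R=1/(1-3\eta)\le2$. A global maximizer $x_*$ exists because $\eta<1$. The optimality conditions are
$$Jx_*=\nabla h(x_*),\qquad Jx_{j+1}=\nabla h(x_j)-\eta J(x_{j+1}-x_j).\tag{19}$$
They give $\|x_*\|\le1/(1-\eta)$ and $(1-\eta)\|x_{j+1}\|\le1+2\eta\|x_j\|$. By induction, all these points have norm at most $R$.

Write $r_j=\|x_*-x_j\|$ and $\Delta_j=\psi_h(x_*)-\psi_h(x_j)$. By (18) and (19),
$$r_{j+1}^p\lesssim\langle Jx_*-Jx_{j+1},x_*-x_{j+1}\rangle\le\eta(2r_j+r_{j+1})r_{j+1}.$$
Thus $r_{j+1}^{p-1}\le C\eta\max\{r_j,r_{j+1}\}$ for some $C=C(p)$. Define
$$\nu_j=\eta^{(1-(p-1)^{-j})/(p-2)}.\tag{20}$$
Then $\nu_0=1$, $\nu_{j+1}^{p-1}=\eta\nu_j$, and $\nu_j\downarrow\eta^{1/(p-2)}$. Induction, treating the two possible values of the maximum separately, gives $r_j\le\max\{2,C^{1/(p-2)}\}\,\nu_j$.

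By (19), $\|\nabla\psi_h(x_k)\|_*\le2\eta(r_{k-1}+r_k)$. Smoothness of $h$ and convexity of the penalty now yield
$$\Delta_k\le2\eta(r_{k-1}+r_k)r_k+\frac\eta2r_k^2\lesssim\eta\nu_{k-1}\nu_k=\nu_k^p.\tag{21}$$
In particular, $\Delta_{k_0}\lesssim\omega(\eta)$ for $k_0=\lceil\ln\ln(1/\eta)/\ln(p-1)\rceil$.

*Final steps.* Fix $\alpha\in(0,1/4]$ and let $y=(1-\alpha)x_j+\alpha x_*$. The update maximizes a lower bound on $\psi_h$, so
$$\psi_h(x_{j+1})\ge h(x_j)+\alpha\langle\nabla h(x_j),x_*-x_j\rangle-\frac{\eta\alpha^2}2r_j^2-\frac12\|y\|^2.$$
Substitute the two inequalities
$$\langle\nabla h(x_j),x_*-x_j\rangle\ge h(x_*)-h(x_j)-\frac\eta2r_j^2,$$
$$\frac12\|y\|^2\le\frac{1-\alpha}2\|x_j\|^2+\frac\alpha2\|x_*\|^2-\alpha D(x_*,y).$$
With $s=\eta(1+\alpha)/(1-\alpha)^2<1$, the identity $\|x_*-y\|=(1-\alpha)r_j$ and (17) give
$$\begin{aligned}\Delta_{j+1}&\le(1-\alpha)\Delta_j+\alpha\Big[\frac s2\|x_*-y\|^2-D(x_*,y)\Big]\\&\le(1-\alpha)\Delta_j+\alpha R^2\omega\Big(\frac s{1-s}\Big).\end{aligned}$$
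Consequently,
$$\Delta_{k_0+i}\le\big[1+O_p(\alpha+\eta)+O_p((1-\alpha)^i)\big]\,\omega(\eta).$$
Choose $\alpha$ small and then $i$ large, in terms of $p$ and $\delta$. Together with (16), this proves (9) and (10). ∎

### E. Proof of Theorem 3

The upper bound is (21). If $\eta^{(p-1)^{-k}}>1/2$, then $\nu_k^p\lesssim\eta^{p/(p-2)}$, and Theorem 2 gives the lower bound. Assume from now on that $\eta^{(p-1)^{-k}}\le1/2$ and $\eta\le1/100$. Then
$$\nu_j/\nu_{j-1}=\eta^{(p-1)^{-j}}\le1/2,\qquad1\le j\le k.\tag{22}$$
We use a chain that reveals one random direction per round, as in [10], with product terms like those of [14]. The scales of the links follow (20).

*Construction.* Take disjoint blocks $I_0,\dots,I_k$ of $\lfloor d/(k+1)\rfloor$ coordinates. Let $\sigma_j$ have independent uniform signs on $I_j$ and vanish elsewhere. Set
$$v_j=\sigma_j/\|\sigma_j\|,\qquad w_j=\sigma_j/\|\sigma_j\|_*.\tag{23}$$
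Then $\langle w_j,v_j\rangle=1$, and the entries of $w_j$ are bounded by $2(k+1)$. For a constant $\xi\in(0,1]$ to be chosen, put $a_0=1$ and
$$a_j=\xi2^{j-k}\nu_j,\qquad\eta_j=8(2^p+1)\frac{a_j^{p-1}}{a_{j-1}},\qquad1\le j\le k.$$
By (22), the $a_j$ are nonincreasing. By (20),
$$\eta_j\le16(2^p+1)\,\eta\,(\xi2^{j-k})^{p-2}.\tag{24}$$
Let $\tau=a_k/8$ and $t_j(x)=\langle w_j,x\rangle-\tau N(x\mathbf 1_{I_j})$.

Fix nondecreasing $C^2$ functions $\phi,\chi:\mathbb R\to[0,1]$ with bounded first and second derivatives. Require $\phi=0$ on $(-\infty,0]$, $\phi=1$ on $[1/2,\infty)$, and $\chi'=1/2$ on $[0,1]$. Define
$$h(x)=\langle w_0,x\rangle+\sum_{j=1}^k\eta_ja_{j-1}^2\,\phi\Big(\frac{t_{j-1}(x)}{a_{j-1}}\Big)\chi\Big(\frac{t_j(x)}{a_{j-1}}\Big).\tag{25}$$
Each $\nabla t_j$ has norm at most $2$ and is $1$-Lipschitz. As $a_{j-1}\le1$, the gradient of summand $j$ is $C_0\eta_j$-Lipschitz for an absolute constant $C_0\ge1$. By (24), we can choose $\xi$ in terms of $p$ alone so that $C_0\sum_j\eta_j\le\eta$. Since $\nabla h(0)=w_0$, we have $h\in\mathcal H$. The sum in (25) lies in $[0,\eta]$.

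*The last direction stays hidden.* Let $h^{(i)}$ retain the linear term and the summands $j<i$. It depends only on $\sigma_0,\dots,\sigma_{i-1}$. Simulate the attack by answering round $i$ with $h^{(i)}$. Queries in that round are independent of $\sigma_{i-1},\dots,\sigma_k$, and the output is independent of $\sigma_k$.

Apply Lemma 1b) to each block and take a union bound. For small $\beta$, with probability tending to one, every query in round $i$ has $t_j<0$ for all $j\ge i-1$, and $t_k(\hat x)<0$. On this event, $h=h^{(i)}$ near all queries of round $i$. The simulation then agrees with the true run.

*Missing that direction is costly.* We show that any $x$ with $t_k(x)<0$ has error at least $\min\{1/100,a_k^p\}$. Since $\psi_h(v_0)\ge1/2$, we may assume $\psi_h(x)\ge1/2-1/100$. Then
$$\langle w_0,x\rangle-\tfrac12\|x\|^2\ge\tfrac12-\tfrac1{50}.$$
Because $|\langle w_0,x\rangle|\le\|x\|$, both $\langle w_0,x\rangle$ and $\|x\|$ lie in $[4/5,6/5]$. Hence $t_0(x)\ge4/5-2\tau>1/2$.

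Let $j\ge1$ be the first index with $t_j(x)<a_j/2$. The factor $\phi$ in summand $j$ equals $1$. Replace block $j$ of $x$ by $a_jv_j$. This raises $t_j$ to at least $a_j-\sqrt2\tau\ge3a_j/4$, and changes neither the other $t_i$ nor the linear term. No summand decreases, and summand $j$ increases by at least
$$\eta_ja_{j-1}a_j/8=(2^p+1)a_j^p.$$
Meanwhile, $\|x\|^p$ increases by at most $a_j^p$. By concavity, the penalty increases by at most $a_j^p/(p\|x\|^{p-2})\le2^pa_j^p$. The net gain is at least $a_j^p\ge a_k^p=\xi^p\nu_k^p$. This proves (11). ∎

### F. Proof of Proposition 2

A martingale argument, in the spirit of [16], locates a point where $c$ has little curvature. Let
$$M=\lceil(16/\eta)^{p/(p-2)}\rceil,\qquad r=\tfrac12M^{-1/p}.$$
Define $v_i,w_i$ as in (23), using $M$ disjoint blocks of size $\lfloor d/M\rfloor$. Put $X_i=r(v_1+\dots+v_i)$, so that $\|X_i\|\le1/2$. Choose $g_i\in\partial c(X_i)$ as a function of $X_i$. For $\|y\|=1/2$, we have $\langle g_i,y\rangle\le c(X_i+y)\le1/2$, and hence $\|g_i\|_*\le1$.

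The variables
$$Z_i=c(X_i)-c(X_{i-1})-\langle g_{i-1},rv_i\rangle$$
are nonnegative, and $\sum_i\mathbb EZ_i=\mathbb Ec(X_M)\le1/8$. We can therefore fix $i$ and a value $x_0$ of $X_{i-1}$, with subgradient $g$, such that the conditional mean of $Z_i$ is at most $1/(8M)$. With probability at least $1/2$ over $v_i$, we have $Z_i\le1/(4M)$.

Let $h_0(x)=\langle g,x\rangle$, so that $x_0$ maximizes $h_0-c$. Put $h=h_0+\frac\eta2b_{w_i}$, with $K=r$. For small $\tau$, (4) gives $h\in\mathcal H$. Since $\langle w_i,x_0\rangle=0$, we can also ensure $b_{w_i}(x_0+rv_i)\ge r^2/4$. On the above event,
$$\sup(h-c)-\sup(h_0-c)\ge\frac{\eta r^2}8-\frac1{4M}\ge\frac1{4M}.$$
The proof of Lemma 1c) applies to any cost. It gives a floor of at least $1/(8M)$, which implies the claim. ∎

### G. Proof of Theorem 4

*Part a).* Let $x_t$ be the attack on the sample $z_t$ at $\theta_t$, and put
$$f_t(\theta)=\ell(\theta;z_t+x_t)-\frac\gamma2\|x_t\|^2,\qquad g_t=\nabla f_t(\theta_t).$$
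The next iterate is the projection of $\theta_t-\alpha g_t$ onto $\Theta$, where $\alpha=T^{-1/2}$. Suppose $|g_t|\le\Lambda$. Conditionally on the past, $\mathbb E_tf_t(u)\le F(u)$ for all $u$, and $\mathbb E_tf_t(\theta_t)\ge F(\theta_t)-\epsilon$.

In the convex case, for a minimizer $u$,
$$\mathbb E_t|\theta_{t+1}-u|^2\le|\theta_t-u|^2-2\alpha\big(F(\theta_t)-F(u)-\epsilon\big)+\alpha^2\Lambda^2.$$
Summing over $t$ and applying Jensen's inequality proves the first bound.

In the smooth case, take $u=\theta_t^+$. Since $F(\theta_t)-F(u)\ge L|u-\theta_t|^2$,
$$\mathbb E_t\langle g_t,\theta_t-u\rangle\ge F(\theta_t)-F(u)-\epsilon-\frac L2|u-\theta_t|^2\ge\frac{|\mathcal G(\theta_t)|^2}{8L}-\epsilon.$$
The envelope $\widetilde F(\theta)=\min_{v\in\Theta}[F(v)+L|v-\theta|^2]$ satisfies
$$\widetilde F(\theta_{t+1})\le\widetilde F(\theta_t)-2L\alpha\langle g_t,\theta_t-u\rangle+L\alpha^2\Lambda^2.$$
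Taking expectations and summing proves the second bound.

*Part b), excess risk.* Take $h_0,h_w$, and $y$ from the lower bound in Appendix B or D, and let $B=h_w-h_0\ge0$. By (15) and (16), together with Theorems 1 and 2, we can arrange $\Gamma\ge(1-\delta/2)\epsilon_p$. Neither $\Gamma$ nor $B(y)$ depends on $S$ or $d$.

Let the only sample be $0$, let $\Theta$ be the probability simplex in $\mathbb R^n$, and choose $i\in[n]$ uniformly. Set
$$\ell(\theta;x)=h_0(x)+(1-\theta_i)B(x).$$
This is a convex combination of $h_0$ and $h_w$, so Assumption 2 holds. The minimum of $F$ is $\sup\psi_{h_0}$, attained at $\theta_i=1$. Evaluating the inner objective at $y$ gives
$$F(\theta)-\min F\ge\Gamma-\theta_iB(y).$$
As in Lemma 1c), with probability tending to one the learner's run agrees with its run on the loss $h_0$. The output of the latter run is independent of $i$, so its $i$th coordinate has mean $1/n$. The expected excess risk is therefore at least $(1-o(1))\Gamma-B(y)/n$. A large fixed $n$ gives (12).

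*Part b), stationarity.* In the normalization, rescale $\theta$ by the same factor as $x$. Use the preceding construction with smoothness parameter $\eta/3$. Put $r=\eta^{1/(p-2)}$, with $r=1$ for $p=\infty$. The construction and Lemma 1a) give
$$\Gamma\gtrsim\eta r^2,\qquad\|\nabla B\|_*\le C\eta r$$
for some $C=C(p)$. Let $a=Cr$, $\Theta=[-a,a]$, and
$$\ell_\pm(\theta;x)=h_0(x)+\Big(\frac32\pm\frac\theta{2a}\Big)B(x).$$
For $s\in[1,2]$, the function $h_0+sB=sh_w-(s-1)h_0$ has an $\eta$-Lipschitz gradient, equal to $\nabla h_0(0)$ at zero. The two mixed Lipschitz constants are at most $C\eta r/(2a)\le\eta$. The loss is affine in $\theta$, so all the stated conditions hold.

The function $U(s)=\sup(\psi_{h_0}+sB)-\sup\psi_{h_0}$ is convex, with $U(0)=0$ and $U(1)\ge\Gamma$. All its slopes on $[1,2]$ are therefore at least $\Gamma$. Thus, the robust risk of $\ell_+$ has slope at least $\Gamma/(2a)$ throughout $\Theta$.

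For this risk and $\theta\ge0$, there are two cases. If $\theta^+=-a$, then $\mathcal G(\theta)\ge2\eta a$. Otherwise, optimality of $\theta^+$ against leftward moves gives $\mathcal G(\theta)\ge\Gamma/(2a)$. In both cases $|\mathcal G(\theta)|\gtrsim\eta r$. The same holds for $\ell_-$ and $\theta\le0$.

Choose the sign uniformly. With probability tending to one, the learner again returns its output on $h_0$, which is independent of the sign. Hence
$$\mathbb E|\mathcal G(\hat\theta)|^2\gtrsim\eta^2r^2=\eta\cdot\eta^{p/(p-2)}.$$
Undoing the normalization gives (13). ∎
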